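\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ttau}{\tilde{\tau}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{What do time series estimands reveal about a new policy regime?\\
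\large Sharp nonparametric identification for an optimizing private sector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impulse responses measure the effects of shocks under the prevailing policy regime, but forward-looking agents behave differently under a new one. We determine what the law of shocks and outcomes under one regime implies about another, for a sector that maximizes an unknown bounded payoff net of a known liability, such as a discounted tax bill. The shocks are observed, independent, bounded and continuously distributed. They enter only through the liability, which is smooth in them. The sector may have hidden actions, private information and unlimited memory. The data determine a control problem, the revealed economy, which every sector consistent with them can imitate. It yields the sharp lower bound on the change in the sector's value and the sharp identified set for the entire counterfactual law. If the sector's information is observed and the shocks move its actions over their full range then, under compactness and continuity, the revealed economy gives the response to the new regime exactly. When these conditions hold sector by sector, one scalar shock identifies the equilibria of a nonlinear multi-sector economy under new policy rules.
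\end{abstract}

\section{Introduction}

In this paper, we ask what time series estimands reveal about a policy regime that has never been in force. \citet{RS} show that impulse response functions and local projections have nonparametric causal meaning when the assignments $W_t$ are randomized. Their causal effects compare a potential outcome process $Y_t(w_{1:t})$ along different assignment paths. When outcomes are chosen by forward-looking agents, however, the potential outcome process is itself a decision rule, and it changes when the regime does \citep{Lucas}. The successor framework of \citet[Remark 10]{CS} sets this problem aside by assumption. Yet the choice among regimes is one of the main reasons to measure dynamic causal effects.

We study a sector with rational expectations that maximizes the expectation of $U-\tau(W,Y)$. The payoff $U$ is an unknown bounded function of the sector's actions and a state of nature. The liability $\tau$ is known, and a change of regime replaces it with another function $\ttau$. The shocks $W_t$ are observed, independent, bounded and continuously distributed. They matter to the sector only through the liability, which is smooth in them. We assume no functional form, concavity, Markov property or invertibility, and we do not observe the sector's actions. The change of regime may be large, anticipated and state-contingent.

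The analysis rests on one observation. Under a new regime, the sector can always run its old decision rule on fictitious shocks. Randomization identifies the outcomes that this would produce. An envelope argument identifies, up to one constant, the payoff that it would earn. Choosing the fictitious shocks is therefore a control problem whose ingredients are all estimands. We call it the \emph{revealed economy}.

First, we show that the value of the revealed economy is the sharp lower bound on the sector's gain from a change of regime (Theorem \ref{thm:imitate}).

Second, we show that imitation exhausts the empirical content of the model. A finite collection of laws, one per regime, comes from a single sector if and only if their revealed economies exist and satisfy a finite system of inequalities (Theorem \ref{thm:sharp}). This gives the sharp identified set for the whole law of outcomes under a new regime. With a scalar shock, one consequence is that a local projection measures the impact effect of an announcement, up to an explicit error (Theorem \ref{thm:lp}).

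Finally, we give conditions for exact identification. Suppose the researcher observes what the sector knows, and the shocks move the sector's actions over their full range. Under compactness and continuity, the sector's responses to a new regime are then exactly the solutions of the revealed economy (Theorem \ref{thm:exact}). In general equilibrium these conditions are needed only one sector at a time, because each sector can be given its own fictitious shocks. A single scalar shock can therefore identify the equilibria of a nonlinear economy with many sectors under new policy rules, including effects that work through risk (Corollary \ref{cor:ge}).

The idea of evaluating a rule through a sequence of surprises goes back to \citet{SZ} and \citet{LZ}, who hold the private sector's beliefs about the regime fixed. \citet{MW} obtain counterfactuals that are robust to the Lucas critique in linearized economies, using responses to policy news at all horizons; see also \citet{BM} and \citet{Beraja}. \citet{MW} do not need our payoff structure, and we need neither linearity nor news shocks. \citet{HS} and \citet{Lemoine} extrapolate from one driving process to another within particular models of investment and adaptation. \citet{BD} do so with data on beliefs. \citet{KPM} extend the nonparametric interpretation of impulse responses within a given regime.

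The closest antecedent of Theorem \ref{thm:exact} is the identification of counterfactuals in dynamic discrete choice \citep{HM,Agui,KSS}. There the choices and a Markov state are observed, and utility shocks with a known distribution supply the variation. Our tools come from mechanism design. The envelope step adapts \citet{MS}, \citet{PST} and \citet{ES} to the researcher's information, and the inequalities in Theorem \ref{thm:sharp} are a form of the cyclical monotonicity of \citet{Afriat} and \citet{Rochet}. \citet{dOL} use deviation rules to test dynamic choices, and \citet{BBM} characterize counterfactuals, when information is latent and payoff functions are given. Here the payoff, the action sets and the information are all unknown. We study identification only, and treat the population law of the observables as known.

\paragraph{Notation:} We write $w=(w_t)_{t\ge1}$ for a path and $w_{1:t}$ for its first $t$ terms. The observed history is $H_t=(W_{1:t},Y_{1:t})$, with $H_0$ trivial. For a function $f$ of paths, $\osc_n(f)$ is the supremum of the change in $f$ between arguments that agree through date $n$. All functions and kernels are Borel, and path spaces carry the product topology.

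\section{The Optimizing Potential Outcome System and Policy Regimes}

\subsection{The Optimizing Potential Outcome System}

At each date $t\ge1$ a shock $W_t$ is drawn, the sector acts, and an outcome $Y_t$ in a Polish space $\cY$ is recorded. The following assumption is maintained throughout.

\begin{assumption}[Shocks]\label{as:shocks}
The $W_t$ are independent and take values in a bounded, open, convex set $\cW\subset\mathbb{R}^d$. The law $\pi_t$ of $W_t$ has a strictly positive Lebesgue density on $\cW$. Write $\pi=\bigotimes_t\pi_t$.
\end{assumption}

\begin{definition}[Regime]\label{def:regime}
A \textbf{regime} is a bounded function $\tau(w,y)$ on $\cW^\infty\times\cY^\infty$ with two properties.
\begin{enumerate}
\item[i.] \underline{Smoothness}: $\tau$ is continuously differentiable in each $w_t$. Its gradient $\nabla_t\tau$ in $w_t$ satisfies $|\nabla_t\tau|\le L_t$, for constants with $\sum_tL_t<\infty$.
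\item[ii.] \underline{Discounting}: $\osc_n(\tau)\to0$ as $n\to\infty$.
\end{enumerate}
\end{definition}

\noindent The number $\tau(w,y)$ is the present value of what the sector pays, in the units of its objective. Knowing $\tau$ thus includes knowing how the sector discounts. A finite horizon is the case in which nothing depends on later dates.

\begin{definition}[Sector]\label{def:sector}
A \textbf{sector} consists of the following objects, on standard Borel spaces.
\begin{enumerate}
\item[i.] A state of nature $\xi$, independent of $W$, and action sets $\cX_t$.
\item[ii.] Private signals $S_t=s_t(X_{1:t-1},\xi)$ and outcomes $Y_t=y_t(X_{1:t},\xi)$, where $X_t\in\cX_t$ is the action.
\item[iii.] A bounded payoff $U(X,\xi)$.
\end{enumerate}
A \textbf{strategy} sets $X_t$ as a function of $(W_{1:t},Y_{1:t-1},S_{1:t})$ and an independent random seed $\zeta$. The sector's value under $\tau$ is
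\[
V(\tau):=\sup\E[U(X,\xi)-\tau(W,Y)],
\]
where the supremum is over strategies. The sector \textbf{generates} $P$ under $\tau$ if $(W,Y)$ has law $P$ under some strategy that attains the supremum.
\end{definition}

Running a strategy along a fixed path $w$ produces potential outcomes $Y_t(w_{1:t})$ and a payoff $U(w)$, both functions of $(w,\xi,\zeta)$. These potential outcomes are non-anticipating and independent of $W$. Each optimal strategy therefore defines a direct potential outcome system with randomized assignments, in the sense of \citet{RS} with overlap read as a positive density. The sector stays the same across regimes, while the potential outcome system changes.

Call a law $P$ for $(W,Y)$ \emph{randomized} if it factors as
\[
P(dw,dy)=\prod_{t\ge1}\pi_t(dw_t)\,K_t(dy_t\mid h_{t-1},w_t)
\]
for some kernels $K_t$. Every strategy induces a randomized law. We fix versions of the $K_t$ and use them to define conditional expectations after every history. The researcher knows a regime $\tau$, the law $P$ generated under it, and a proposed regime $\ttau$.

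\subsection{Links to Macroeconometrics}

\begin{example}[Investment tax credit]\label{ex:itc}
Let $Y_t\in[0,1]$ be investment and let $\tau(w,y)=\sum_t\beta^{t-1}p_t(w_{1:t})y_t$ with $\beta\in(0,1)$. The after-tax prices $p_t$ are smooth, and they and their gradients are uniformly bounded. Prices may be persistent, announced in advance or conditionally heteroskedastic. The payoff $U$ can contain time to build, fixed costs and unobserved capital stocks. A competitive industry whose equilibrium maximizes surplus, as in \citet{LP}, counts as one sector however heterogeneous its firms are. A new regime might make the credit permanent, change its volatility or tie it to past investment. $\blacktriangle$
\end{example}

\begin{example}[Price takers]
A sector in general equilibrium faces prices that are functions of the shocks and of observed fundamentals, and it takes those functions as given. Its net expenditure plays the role of $\tau$. The shock need not be a tax on the sector. It can be any disturbance that moves the sector's prices and is excluded from its payoff and technology. Section \ref{sec:ge} develops this case. $\blacktriangle$
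\end{example}

\section{Estimands Based on a Single Regime}

This section constructs the revealed economy from $(P,\tau)$. Table \ref{tab:results} previews what it identifies.

\begin{table}[htbp]
\centering\footnotesize
\caption{What one regime reveals about another, under Assumption \ref{as:shocks} and Definitions \ref{def:regime}--\ref{def:sector}.}
\label{tab:results}
\medskip
\begin{tabular}{l||l|l}
\textbf{Target} & \textbf{Further conditions} & \textbf{Result}\\ \hline\hline
$V(\ttau)-V(\tau)$ & None & Sharp lower bound (Theorem \ref{thm:imitate})\\
Law under $\ttau$ & None & Sharp identified set (Corollary \ref{cor:set})\\
Impact effect & $d=1$; $\ttau-\tau$ does not involve $w_1$ & Local projection, with error bound (Theorem \ref{thm:lp})\\
Law under $\ttau$ & Assumption \ref{as:info}; continuity; full overlap & Identified exactly (Theorem \ref{thm:exact})\\
Equilibria & The same, sector by sector & Identified exactly (Corollary \ref{cor:ge})
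\end{tabular}
\end{table}

\subsection{Shock Values}

Define the estimand
\begin{equation}\label{eq:g}
g_t(h,w_t):=\E_P[\nabla_t\tau(W,Y)\mid H_{t-1}=h,\,W_t=w_t].
\end{equation}
Suppose, in Example \ref{ex:itc}, that a unit shock raises the price $k$ periods later by $\theta_k$. Then
\[
g_t(h,w_t)=\sum_{k\ge0}\beta^{t+k-1}\theta_k\,\E_P[Y_{t+k}\mid H_{t-1}=h,W_t=w_t],
\]
a discounted sum of the conditional means that define the generalized impulse response function.

\begin{definition}[Shock values]
A randomized law $P$ \textbf{admits shock values} for $\tau$ if there are functions $A_t(h,w_t)$, $L_t$-Lipschitz in $w_t$, such that
\[
\nabla_{w_t}A_t=-g_t\quad P\text{-almost everywhere},\qquad \int A_t(h,w_t)\,\pi_t(dw_t)=0.
\]
The \textbf{revealed payoff} is then
\begin{equation}\label{eq:uhat}
\hat U(w,y):=\tau(w,y)+\sum_{t\ge1}A_t(h_{t-1},w_t).
\end{equation}
\end{definition}

\noindent Shock values are unique up to null sets. The series converges uniformly, since $|A_t|\le L_t\diam\cW$. When $d=1$, shock values always exist and are obtained by integrating \eqref{eq:g}. The proof of Theorem \ref{thm:imitate} shows that $A_t$ is the revision in the sector's expected net payoff when $W_t$ is added to the observed history.

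\subsection{The Revealed Economy}

A \emph{relabeling} $\ell$ draws a fictitious shock $R_t$ at each date from a density $\ell_t(r_t\mid w_{1:t},r_{1:t-1},y_{1:t-1})$ with respect to $\pi_t$, where $\ell_t\equiv1$ after some finite date. Outcomes respond to the fictitious shocks as they responded to real ones in the data. Thus $(W,R,Y)$ has law
\begin{equation}\label{eq:Pl}
P^\ell(dw,dr,dy):=\Big\{\prod_{t}\ell_t(r_t\mid w_{1:t},r_{1:t-1},y_{1:t-1})\Big\}\,\pi(dw)\,P(dr,dy),
\end{equation}
an instance of the g-formula of \citet{Robins}. We allow $\ell$ to depend on an independent seed, in which case $P^\ell$ is the corresponding mixture. Expectations under $P^\ell$ are written $\E^\ell$.

\begin{definition}[Revealed economy]
The \textbf{revealed economy} of $(P,\tau)$ chooses a relabeling to maximize the expectation of
\[
Z(W,R,Y):=\hat U(R,Y)-\ttau(W,Y).
\]
Its conditional and unconditional values are
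\[
G(w_1;\ttau):=\sup_\ell\E^\ell[Z\mid W_1=w_1],\qquad \Gamma(\ttau):=\sup_\ell\E^\ell[Z].
\]
\end{definition}

\noindent The revealed payoff is evaluated at the fictitious shocks and the liability at the real ones. The problem is a dynamic program. With $h=(r_{1:t-1},y_{1:t-1})$, its Bellman equations are
\begin{equation}\label{eq:bellman}
\begin{split}
Q_t(w_{1:t},h,r_t)&=\iint J_{t+1}\big(w_{1:t+1},(h,r_t,y_t)\big)\,K_t(dy_t\mid h,r_t)\,\pi_{t+1}(dw_{t+1}),\\
J_t(w_{1:t},h)&=\esssup_{r_t\in\cW}Q_t(w_{1:t},h,r_t),
\end{split}
\end{equation}
with $J_n\to Z$ uniformly. Lemma \ref{lem:dp} in the Appendix shows that $G=J_1$ and $\Gamma=\int G\,d\pi_1$.

\begin{theorem}\label{thm:imitate}
Suppose a sector generates $P$ under $\tau$, and let $\ttau$ be any regime.
\begin{enumerate}
\item[i.] \underline{Shock values}: $P$ admits shock values for $\tau$.
\item[ii.] \underline{Imitation}: For every relabeling $\ell$, the sector has a strategy under which $(W,Y)$ has the same law as under $P^\ell$, and whose expected net payoff under $\ttau$, given $W_1$, is
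\[
V(\tau)+\E^\ell[\hat U(R,Y)-\ttau(W,Y)\mid W_1].
\]
\item[iii.] \underline{Sharp bound}: $V(\ttau)-V(\tau)\ge\Gamma(\ttau)$. Equality holds for some sector that generates $P$ under $\tau$.
\end{enumerate}
\end{theorem}

All sectors that fit the data therefore share a menu of strategies, with the same outcome laws and the same payoff differences. The bound also restricts behavior. If the sector generates $\tilde P$ under $\ttau$, its new strategy was available under $\tau$, so
\begin{equation}\label{eq:demand}
\E_{\tilde P}[\ttau-\tau]\le V(\tau)-V(\ttau)\le-\Gamma(\ttau).
\end{equation}

\begin{example}[Timing a purchase]\label{ex:buy}
There are two dates, prices $W_1,W_2$ are uniform on $(0,1)$, outcomes are binary, and $\tau=w_1y_1+w_2y_2$. In the data, $Y_1=1\{W_1<1/2\}$ and $Y_2=1-Y_1$. Then
\[
A_1=3/8-\min(w_1,1/2),\qquad A_2=-(1-y_1)(w_2-1/2),\qquad \hat U=3/8\quad P\text{-a.s.}
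\]
Announce a tax $\delta\in(0,1/2)$ on late purchases, so that $\ttau=\tau+\delta y_2$. Late purchases did not respond to the late price in the data. The revealed economy nevertheless buys early whenever $W_1<1/2+\delta$, and $\Gamma(\ttau)=-\delta(1-\delta)/2$. By \eqref{eq:demand}, the probability of a late purchase falls from $1/2$ to at most $(1-\delta)/2$ in every sector consistent with the data. $\blacktriangle$
\end{example}

\section{Counterfactuals with Hidden Actions and Private Information}

\subsection{The Sharp Identified Set}

Consider regimes $\tau^0,\dots,\tau^n$ and laws $P^0,\dots,P^n$. Some of the laws may be observed and the others conjectured. When they exist, write $A^i_t$ and $G^i$ for the objects constructed from $(P^i,\tau^i)$, and set
\[
D_{ij}:=\sup_{w_1\in\cW}\big\{G^i(w_1;\tau^j)-A^j_1(w_1)\big\}.
\]
Each $D_{ij}$ is computed from the dynamic program \eqref{eq:bellman} and involves no latent object.

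\begin{theorem}\label{thm:sharp}
Let $\tau^0,\dots,\tau^n$ be regimes, $P^0,\dots,P^n$ randomized laws, and $c_0,\dots,c_n$ real numbers. There is a sector that generates $P^i$ under $\tau^i$ and has $V(\tau^i)=c_i$ for every $i$ if and only if both of the following hold.
\begin{enumerate}
\item[i.] \underline{Shock values}: Each $P^i$ admits shock values for $\tau^i$.
\item[ii.] \underline{No profitable imitation}: $c_j-c_i\ge D_{ij}$ for all $i,j$, including $i=j$.
\end{enumerate}
Given (i), numbers satisfying (ii) exist if and only if $D_{i_1i_2}+D_{i_2i_3}+\dots+D_{i_mi_1}\le0$ for every cycle of indices of length $m\ge1$.
\end{theorem}

With $n=0$, Theorem \ref{thm:sharp} gives all the testable implications of the model within a regime. With $n=1$, it answers the question in our title.

\begin{corollary}\label{cor:set}
Suppose some sector generates $P^0$ under $\tau^0$. A law $P^1$ is generated under $\tau^1$ by some such sector if and only if it is randomized, admits shock values for $\tau^1$, and satisfies
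\[
D_{11}\le0,\qquad D_{01}+D_{10}\le0.
\]
Given such a $P^1$, the identified set for $V(\tau^1)-V(\tau^0)$ is $[D_{01},-D_{10}]$.
\end{corollary}

\noindent The first inequality says that the conjectured behavior cannot be improved by relabeling its own shocks. The second says that the two values can be chosen so that, in each regime, imitating the behavior seen in the other is unprofitable. No further restriction follows from optimization.

\subsection{Local Projection Estimand}

Let $d=1$ and define
\[
\omega(v):=\frac{\E[1\{W_1\ge v\}(W_1-\E W_1)]}{\Var(W_1)}.
\]
This is the local projection weight of \citet{Yitzhaki} and \citet[Theorem 3]{RS}. It is non-negative and integrates to one.

\begin{theorem}\label{thm:lp}
Let $d=1$. Suppose a sector generates $P$ under $\tau$ and $\tilde P$ under $\ttau=\tau+b$, where the function $b(w,y)$ does not depend on its argument $w_1$. Let
\[
\Delta:=\int_{\cW}\big\{\E_{\tilde P}[\nabla_1\tau\mid W_1=v]-\E_P[\nabla_1\tau\mid W_1=v]\big\}\,\omega(v)\,dv .
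\]
Then
\[
\left|\Delta-\frac{\Cov_P(b(W,Y),W_1)}{\Var(W_1)}\right|\le\frac{\diam\cW}{\Var(W_1)}\,\big(\E_P[b]-\E_{\tilde P}[b]\big).
\]
\end{theorem}

For a reform $\varepsilon b$, the error is $o(\varepsilon)$ whenever the mean of $b$ responds continuously to $\varepsilon$ at zero. In Example \ref{ex:itc} with $p_t=w_t$, we have $\nabla_1\tau=y_1$, so $\Delta$ is a weighted average of the reform's effects on current investment. For $b=\beta^ky_{1+k}$, the marginal effect of announcing a tax $k$ periods ahead is $\beta^k$ times the local projection of $Y_{1+k}$ on $W_1$. For $b=\beta^k(w_{1+k}-\E W_{1+k})y_{1+k}$ with $k\ge1$, the theorem gives the marginal effect of greater future uncertainty, although uncertainty never changed in the data. This is a stochastic form of the reciprocity of \citet{Hotelling}. Its linear-quadratic counterpart is the link between feedback and feedforward coefficients in \citet{HanSar}.

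\section{Counterfactuals with Observed Information}

\subsection{Exact Identification}

Let $\cP(\ttau)$ be the set of weak limits of the laws of $(W,Y)$ under $P^{\ell_m}$, along sequences of relabelings with $\E^{\ell_m}[Z]\to\Gamma(\ttau)$. These are the \emph{solutions of the revealed economy}. They depend only on $(P,\tau,\ttau)$. We now give conditions under which they are the sector's actual responses.

\begin{assumption}[Observed information]\label{as:info}
There are no private signals, $\xi=(\xi_t)_{t\ge1}$, and the outcome is $Y_t=(\xi_t,q_t(X_{1:t},\xi_{1:t}))$, with both components in Polish spaces. Each $\cX_t$ is a compact metric space, and $U$ and the $q_t$ are continuous in the actions. The strategy that generates $P$ under $\tau$ does not randomize, so it can be written $X_t=\alpha_t(W_{1:t},\xi_{1:t-1})$.
\end{assumption}

\noindent The fundamentals $\xi_t$ may have any law. They are dated so that whatever the sector learns before acting at $t+1$, apart from $W_{t+1}$, is recorded at $t$. The researcher still does not observe the actions or know $\cX_t$, $q_t$ or $U$.

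\begin{definition}[Overlap]
A strategy with actions $\tilde X$ is \textbf{covered} if there are open sets $O_t(\xi_{1:t-1})\subset\cX_1\times\dots\times\cX_t$ such that, for each $t$:
\begin{enumerate}
\item[i.] $\tilde X_{1:t}\in O_t(\xi_{1:t-1})$ almost surely.
\item[ii.] For almost every $(w_{1:t-1},\xi_{1:t-1})$, every $x_t$ with $(\alpha_1,\dots,\alpha_{t-1},x_t)\in O_t(\xi_{1:t-1})$ lies in the support of $\alpha_t(w_{1:t-1},W_t,\xi_{1:t-1})$.
\end{enumerate}
There is \textbf{full overlap} if (ii) holds with each $O_t$ equal to the whole space. In that case every strategy is covered.
\end{definition}

\noindent Overlap concerns actions. It does not require that the new regime, or the beliefs it induces, resemble anything in the data.

\begin{theorem}\label{thm:exact}
Suppose a sector generates $P$ under $\tau$ and satisfies Assumption \ref{as:info}. Let $\ttau$ be a regime that is continuous in the path $q$. Then the sector has an optimal strategy under $\ttau$. If some optimal strategy is covered, then:
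\begin{enumerate}
\item[i.] $V(\ttau)-V(\tau)=\Gamma(\ttau)$.
\item[ii.] The law of $(W,Y)$ under every covered optimal strategy belongs to $\cP(\ttau)$.
\item[iii.] The sector generates every law in $\cP(\ttau)$ under $\ttau$.
\end{enumerate}
Under full overlap, therefore, the set of laws that the sector generates under $\ttau$ is exactly $\cP(\ttau)$.
\end{theorem}

Under these conditions, a fully understood change of regime acts like a sequence of surprises under the old regime, or a limit of such sequences, and the data determine which one. In general it is not the sequence that reproduces the new policy path, because it also carries the sector's anticipation of future policy. In Example \ref{ex:buy}, the tax at date two acts like a price cut at date one.

Full overlap holds if each $\cX_t$ is an interval and $\alpha_t$ is continuous in $w_t$ and comes arbitrarily close to both endpoints. It also holds if each $\cX_t$ is finite and every action has positive probability after almost every history. Both cases are compatible with a scalar shock.

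\begin{remark}[Neither overlap nor observed information can be dropped]
In Example \ref{ex:buy}, let the buyer have $U=0$ for either purchase date, and add a third action at date one: use a substitute at cost $c\in(1/2,1/2+\delta)$. The substitute is never used in the data, but under the tax it eliminates late purchases. So overlap is needed.

For information, keep the same prices and a tax $\delta<1/4$, and let $q_t=x_t\in\{0,1\}$. Let $\xi_1=\pm1$ with equal probability, and set
\[
U=x_1a(\xi_1)+x_2\Big(\frac12+\frac{x_1\xi_1}{4}\Big),\qquad a(\xi_1)=\frac58-\frac12\Big(\frac12+\frac{\xi_1}{4}\Big)^2 .
\]
Without the tax, $X_1=1\{W_1<1/2\}$ whether or not the sector privately sees $\xi_1$ before acting. The two sectors generate the same data, with full overlap. Under the tax, the uninformed sector keeps the threshold $1/2$ and the informed one moves it to $1/2-\delta\xi_1/4$.
\end{remark}

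\subsection{General Equilibrium}\label{sec:ge}

Now let sectors $i=1,\dots,N$ share the same $(W,\xi)$. A function $z(w,\xi)$ collects the paths of prices and policy instruments, and each sector takes it as given. Sector $i$ faces the liability
\[
\tau^i_z(w,y^i):=C^i\big(z(w,\xi),q^i\big),
\]
where the accounting function $C^i$ is known. We consider functions $z$ for which every $\tau^i_z$ is a regime that is continuous in $q^i$.

A policy rule, together with market clearing, specifies a known set $\mathcal{R}$ of tuples $(z,P^1,\dots,P^N)$. An \emph{equilibrium} is a tuple in $\mathcal{R}$ such that sector $i$ generates $P^i$ under $\tau^i_z$ for every $i$. Sectors that randomize do so independently, so the $P^i$ determine the joint law of all outcomes.

\begin{corollary}\label{cor:ge}
Suppose the researcher knows one equilibrium under one policy rule, and that in this equilibrium every sector satisfies Assumption \ref{as:info} and has full overlap. Let $\cP^i$ denote the solutions of sector $i$'s revealed economy. Then, for every policy rule $\mathcal{R}$, the set of equilibria is identified and equals
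\[
\big\{(z,P^1,\dots,P^N)\in\mathcal{R}:\ P^i\in\cP^i(\tau^i_z)\text{ for every }i\big\}.
\]
\end{corollary}

There is no condition relating $d$ to $N$. A scalar shock may move the vector of all sectors' actions only along a curve, and the new equilibrium may lie far from that curve. It is identified because each sector's action is matched with its own fictitious shock. The equilibrium need not be efficient or unique.

\begin{remark}[Income effects]
A household with unknown concave utility and complete markets fits this description when its budget constraint can be replaced by a Lagrange term with a positive multiplier. The multiplier is normalized to one in the observed equilibrium, which fixes the units of $U$. Under a new rule it is a component of $z$, and the budget constraint is part of $\mathcal{R}$. The state prices in the observed equilibrium must be known.
\end{remark}

\section{Conclusion}

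For a sector that optimizes against a known liability, the law of randomized shocks and outcomes determines a control problem that the sector can imitate under any regime. That problem gives the sharp identified set for behavior under a new regime, with hidden actions and private information unrestricted. With observed information, continuity and overlap, it gives the new behavior itself, for one sector and in general equilibrium. The results rely on rational expectations and on knowing the liability in the units of the sector's objective. Estimating the revealed economy from a single realization will require further restrictions, such as stationarity and limited memory, and we leave that problem open.

\appendix
\section{Proofs of Results for a Single Regime}

\subsection{Two Lemmas}

The first lemma solves the revealed economy. It also isolates the null sets on which the data do not determine the kernels.

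\begin{lemma}\label{lem:dp}
Let $P$ admit shock values for $\tau$, and let $\ttau$ be a regime.
\begin{enumerate}
\item[a.] There are bounded functions $J_t,Q_t$, Lipschitz in $w_{1:t}$, that satisfy \eqref{eq:bellman} and $|J_{n+1}-Z|\le\osc_n(Z)\to0$.
\item[b.] The set $B_t:=\{(h,r_t):Q_t(w_{1:t},h,r_t)>J_t(w_{1:t},h)\text{ for some }w_{1:t}\}$ is Borel, and its section at every $h$ is $\pi_t$-null.
\item[c.] Let $(\cA_t)$ be a filtration such that $(W_{1:t},R_{1:t},Y_{1:t-1})$ is $\cA_t$-measurable and, given $\cA_t$, the pair $(Y_t,W_{t+1})$ has law $K_t(\cdot\mid R_{1:t-1},Y_{1:t-1},R_t)\otimes\pi_{t+1}$. If $(R,Y)$ almost surely avoids every $B_t$, then $\E[Z\mid\cA_1]\le J_1(W_1)$.
\item[d.] $G(\cdot\,;\ttau)=J_1$ and $\Gamma(\ttau)=\int J_1\,d\pi_1$. Moreover, there are relabelings $\ell_m$ with $\E^{\ell_m}[Z\mid W_1=w_1]\to J_1(w_1)$ uniformly in $w_1$.
\end{enumerate}
\end{lemma}

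\begin{proof}
(a) Since $|A_t|\le L_t\diam\cW$, the function $Z$ is bounded and $\osc_n(Z)\to0$. Let $Z^m$ be $Z$ with all coordinates after date $m$ frozen at fixed values. Put $J^m_t=Z^m$ for $t>m$, and define $Q^m_t$ and $J^m_t$ for $t\le m$ by \eqref{eq:bellman}.

Integration and essential suprema preserve Borel measurability. For the latter, note that $\esssup f>c$ if and only if $\pi_t(f>c)>0$. Both operations are monotone and commute with the addition of constants. They therefore preserve Lipschitz constants in $w$, and $|J^m_t-J^{m'}_t|\le\osc_{m}(Z)$ for $m'\ge m$. The uniform limits as $m\to\infty$ satisfy \eqref{eq:bellman}. For $m\ge n$, the value $J^m_{n+1}$ lies between the infimum and the supremum of $Z$ over paths with the given first $n$ coordinates. This gives the stated bound.

(b) By continuity, it suffices in the definition of $B_t$ to consider $w_{1:t}$ in a countable dense set. For each such point and each $h$, the inequality holds only on a null set of $r_t$.

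(c) Along the process, $\E[J_{t+1}\mid\cA_t]=Q_t$. Hence
\begin{equation}\label{eq:tele}
\E[J_{n+1}\mid\cA_1]=J_1(W_1)-\sum_{t=1}^n\E[J_t-Q_t\mid\cA_1].
\end{equation}
Off $B_t$ we have $J_t\ge Q_t$. Let $n\to\infty$ and use (a).

(d) Condition on $W_1=w_1$. By (b), every relabeling avoids the $B_t$ almost surely, so (c) gives $G\le J_1$. Conversely, for $t\le m$ draw $R_t$ from $\pi_t$ conditioned on the set $\{r_t:Q_t>J_t-m^{-2}\}$, which has positive measure. For $t>m$ draw it from $\pi_t$. By \eqref{eq:tele}, this relabeling earns at least $J_1(w_1)-m^{-1}-\osc_m(Z)$ for every $w_1$.
\end{proof}

The second lemma builds a sector out of revealed economies.

\begin{lemma}\label{lem:build}
For $i=0,\dots,n$, let $P^i$ admit shock values for $\tau^i$, and let $c_i\in\mathbb{R}$. Let $\mathcal{T}$ be a finite set of regimes. There is a sector with the following properties.
\begin{enumerate}
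\item[a.] For each $i$, some strategy induces $P^i$ and earns $c_i$ in expectation under $\tau^i$.
\item[b.] For each $\ttau\in\mathcal{T}$, $V(\ttau)\le\E\big[\max_i\{c_i+G^i(W_1;\ttau)\}\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B^i_t$ be the union over $\ttau\in\mathcal{T}$ of the sets in Lemma \ref{lem:dp}(b) for $(P^i,\tau^i)$. Its sections are null. Let $\xi=(\xi_t)$ be independent uniform variables, and let there be no signals. At date one the sector chooses an index $i$ and a point $r_1\in\cW$. At each later date it chooses $r_t\in\cW$. The outcome $Y_t$ is a Borel function of $(i,r_{1:t},Y_{1:t-1},\xi_t)$ with conditional law $K^i_t(\cdot\mid r_{1:t-1},Y_{1:t-1},r_t)$. Such a function exists because $\cY$ is Polish.

The payoff is $c_i+\hat U^i(r,y)$ if $(r,y)$ avoids every $B^i_t$, and is $-C$ otherwise, where
\[
C:=\max_i\|c_i+\hat U^i\|_\infty+2\max_{\ttau\in\mathcal{T}}\|\ttau\|_\infty .
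\]
This is a bounded function of the actions and $\xi$.

(a) Choose index $i$ and $R_t=W_t$ for all $t$. This induces $P^i$ and avoids the $B^i_t$ almost surely. By \eqref{eq:uhat}, the net payoff under $\tau^i$ is $c_i+\sum_tA^i_t$, which has mean $c_i$.

(b) Take any strategy, with chosen index $I$. Modify it as follows: at the first date at which it would enter $B^I_t$, and at all later dates, draw $R_t$ independently from $\pi_t$. The modified strategy avoids these sets almost surely. By the choice of $C$, its net payoff is no smaller.

Let $\cA_t$ be generated by the seed, $W_{1:t}$ and $\xi_{1:t-1}$. The event $\{I=i\}$ belongs to $\cA_1$, and on it Lemma \ref{lem:dp}(c) applies with the kernels $K^i_t$. The expected net payoff given $\cA_1$ is thus at most $c_I+G^I(W_1;\ttau)$. Take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:imitate}}

Fix the optimal strategy that generates $P$, with potential outcomes $Y(w)$ and payoff $U(w)$. Let $u(w,y)$ be a bounded version of $\E[U(W)\mid W=w,Y=y]$, and put $M:=u-\tau$. Then $\E_P[M]=V(\tau)$.

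\medskip
\noindent\emph{Part (i).} Fix $t$. Write $w^{t\to v}$ for the path $w$ with its $t$-th term replaced by $v$. For $r,v\in\cW$ define
\[
F(h;r,v):=\E_P\big[u(W,Y)-\tau(W^{t\to v},Y)\mid H_{t-1}=h,\,W_t=r\big].
\]
This is the payoff from behaving as if the shock were $r$ when it is $v$. As a function of $v$, it is $L_t$-Lipschitz and continuously differentiable, with gradient $-g_t(h,r)$ at $v=r$.

Consider the following deviation. At date $t$, draw $R'\sim\pi_t$ independently. If
\[
F(H_{t-1};R',W_t)>F(H_{t-1};W_t,W_t),
\]
use $R'$ in place of $W_t$ as an input to the strategy from then on. Otherwise change nothing.

Let $W':=W^{t\to R'}$. The triple $(W',\xi,\zeta)$ has the law of $(W,\xi,\zeta)$, is independent of $W_t$, and yields the same $H_{t-1}$. Given $(H_{t-1},R',W_t)$, the net payoff $U(W')-\tau(W,Y(W'))$ therefore has mean $F(H_{t-1};R',W_t)$. The original net payoff has conditional mean $F(H_{t-1};W_t,W_t)$. The deviation gains the expected positive part of the difference, so optimality implies
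\begin{equation}\label{eq:ic}
F(h;r,v)\le F(h;v,v)\quad\text{for almost every }(h,r,v).
\end{equation}

Let $\bar F(h,v):=\esssup_rF(h;r,v)$, which is Borel and $L_t$-Lipschitz in $v$. By \eqref{eq:ic}, $\bar F(h,v)\le F(h;v,v)$ for almost every $(h,v)$. In the other direction, for every $h$ and almost every $r$, we have $F(h;r,v)\le\bar F(h,v)$ for all $v$ in a countable dense set, and hence for all $v$. So for almost every $(h,r)$, the function $\bar F(h,\cdot)-F(h;r,\cdot)$ is non-negative and vanishes at $r$.

By Rademacher's theorem, $\bar F(h,\cdot)$ is differentiable almost everywhere. The first-order condition at the interior minimum $r$ gives $\nabla\bar F(h,r)=-g_t(h,r)$ for almost every $(h,r)$. Thus $A_t:=\bar F-\int\bar F\,d\pi_t$ is a shock value. Since $F(H_{t-1};W_t,W_t)=\E_P[M\mid H_{t-1},W_t]$ and $W_t$ is independent of $H_{t-1}$, we have also shown that
\begin{equation}\label{eq:A}
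A_t(H_{t-1},W_t)=\E_P[M\mid H_{t-1},W_t]-\E_P[M\mid H_{t-1}]\quad\text{almost surely.}
\end{equation}

\medskip
\noindent\emph{Part (ii).} By conditioning on its seed, we may take $\ell$ to be non-random. Let the sector draw $R_t$ according to $\ell_t$ and feed $R_{1:t}$ to the original strategy in place of $W_{1:t}$. This is a strategy. Its outcomes are $Y(R)$ and its gross payoff is $U(R)$.

Take as reference the law under which $W$, $R$ and $(\xi,\zeta)$ are independent and $W,R\sim\pi$. The actual law has density $\prod_t\ell_t$ with respect to it, and this density is a function of $(W,R,Y(R))$. Under the reference law, $(R,Y(R),U(R))$ is distributed as $(W,Y,U)$ is in the original regime, and it is independent of $W$. It follows that $(W,R,Y(R))$ has law $P^\ell$, and that the conditional mean of $U(R)$ given this triple is $u(R,Y(R))$.

It remains to replace $u$ by $V(\tau)+\hat U$. Put $N_t:=\E_P[M\mid H_t]-\E_P[M\mid H_{t-1},W_t]$. By \eqref{eq:A} and martingale convergence,
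\[
u=V(\tau)+\hat U+\sum_{t\ge1}N_t\quad P\text{-almost surely},
\]
and the partial sums of the series are uniformly bounded. Evaluated at $(R,Y)$, this identity holds $P^\ell$-almost surely by \eqref{eq:Pl}.

Under $P^\ell$, the law of $Y_t$ given $(W_{1:t},R_{1:t},Y_{1:t-1})$ is $K_t(\cdot\mid R_{1:t-1},Y_{1:t-1},R_t)$, and $N_t$ integrates to zero against this kernel almost surely. Hence $\E^\ell[N_t\mid W_1]=0$. Bounded convergence gives
\[
\E^\ell[u(R,Y)\mid W_1]=V(\tau)+\E^\ell[\hat U(R,Y)\mid W_1].
\]

\medskip
\noindent\emph{Part (iii).} The inequality follows from (ii) by taking expectations and then the supremum over $\ell$.

For sharpness, we first record a conditional version. Suppose the sector also generates $\tilde P$ under $\ttau$, with shock values $\tilde A_t$. By \eqref{eq:A} at $t=1$, the corresponding strategy earns $V(\ttau)+\tilde A_1(W_1)$ given $W_1$. No other strategy can earn more given $W_1$ on a set of positive probability, because the sector could switch to it on that set. Apply this to the relabelings in Lemma \ref{lem:dp}(d). Since both sides below are continuous and $\pi_1$ has full support,
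\begin{equation}\label{eq:cond}
V(\tau)+G(w_1;\ttau)\le V(\ttau)+\tilde A_1(w_1)\quad\text{for all }w_1\in\cW.
\end{equation}
In particular, $G(\cdot\,;\tau)\le A_1$.

Now let $\ttau$ be any regime, and apply Lemma \ref{lem:build} with $n=0$, $(P^0,\tau^0)=(P,\tau)$, $c_0=0$ and $\mathcal{T}=\{\tau,\ttau\}$. The resulting sector has $V(\tau)\le\E[A_1(W_1)]=0$, and it has a strategy that induces $P$ and earns zero. It therefore generates $P$ under $\tau$, with $V(\tau)=0$. It also has $V(\ttau)\le\Gamma(\ttau)$, so the bound holds with equality. $\Box$

\section{Proofs of Results for Hidden Actions and Private Information}

\subsection{Proof of Theorem \ref{thm:sharp} and Corollary \ref{cor:set}}

Suppose the sector exists. Condition (i) is Theorem \ref{thm:imitate}(i). Condition (ii) is \eqref{eq:cond} with $(\tau,\ttau)=(\tau^i,\tau^j)$.

Conversely, assume (i) and (ii). Take the sector of Lemma \ref{lem:build} with $\mathcal{T}=\{\tau^0,\dots,\tau^n\}$. By (ii), $c_i+G^i(w_1;\tau^j)\le c_j+A^j_1(w_1)$ for all $i$ and $w_1$. Lemma \ref{lem:build}(b) then gives $V(\tau^j)\le c_j$. By Lemma \ref{lem:build}(a), this bound is attained by a strategy that induces $P^j$.

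Summing (ii) around a cycle gives the cycle inequality. Conversely, suppose no cycle has a positive sum. Let $c_j$ be the largest sum of the $D$'s along a path of indices that ends at $j$, counting the empty path. It is finite, because removing a cycle never lowers the sum. Appending a step from $i$ to $j$ gives $c_j\ge c_i+D_{ij}$.

For the corollary take $n=1$. The conditions that involve only $P^0$ hold by hypothesis. The remaining inequalities are $D_{11}\le0$ and $D_{01}\le c_1-c_0\le-D_{10}$. $\Box$

\subsection{Proof of Theorem \ref{thm:lp}}

Let $f(v):=V(\ttau)+\tilde A_1(v)-V(\tau)-A_1(v)$. The old strategy is available under $\ttau$, so the switching argument preceding \eqref{eq:cond} gives
\[
e:=f(W_1)+\E_P[b\mid W_1]\ge0\quad\text{almost surely.}
\]
The new strategy is available under $\tau$, so $\E[f(W_1)]=V(\ttau)-V(\tau)\le-\E_{\tilde P}[b]$. Hence $\E[e]\le\E_P[b]-\E_{\tilde P}[b]$.

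The function $f$ is Lipschitz. Since $\nabla_1\ttau=\nabla_1\tau$, its derivative is
\[
f'(v)=\E_P[\nabla_1\tau\mid W_1=v]-\E_{\tilde P}[\nabla_1\tau\mid W_1=v]
\]
almost everywhere. Writing $f$ as the integral of $f'$ and using Fubini's theorem gives $\Cov(f(W_1),W_1)/\Var(W_1)=\int f'\omega=-\Delta$. Therefore
\[
\frac{\Cov_P(b,W_1)}{\Var(W_1)}-\Delta=\frac{\Cov(e,W_1)}{\Var(W_1)}.
\]
Finally, $|\Cov(e,W_1)|=|\E[e(W_1-\E W_1)]|\le\diam\cW\cdot\E[e]$, because $e\ge0$. $\Box$

\section{Proofs of Results for Observed Information}

\subsection{Proof of Theorem \ref{thm:exact}}

Write $I_t:=(W_{1:t},\xi_{1:t-1})$. Under Assumption \ref{as:info}, the strategies are exactly the rules that make each $X_t$ a function of $I_t$ and a seed. Let $\cX:=\prod_t\cX_t$, which is compact and metrizable.

\medskip
\noindent\emph{Step 1: limits of strategies are strategies.} Let $X^m$ be the actions under a sequence of strategies. The laws of $(W,\xi,X^m)$ are tight, so along a subsequence they converge weakly to the law of some $(W,\xi,X)$. Because the law of $(W,\xi)$ is fixed,
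\begin{equation}\label{eq:stable}
\E f(W,\xi,X^m)\to\E f(W,\xi,X)
\end{equation}
for every bounded $f$ that is Borel in $(w,\xi)$ and continuous in $x$. This is the stable convergence of \citet{JM}. To verify it, view $f$ as a bounded Borel map from $(w,\xi)$ into the separable Banach space $C(\cX)$, and approximate that map in $L^1$ by bounded continuous maps.

For bounded Borel $\phi$ and continuous $\psi$, each strategy satisfies
\[
\E\big[\{\phi(W,\xi)-\E[\phi(W,\xi)\mid I_t]\}\,\psi(X^m_{1:t})\big]=0.
\]
By \eqref{eq:stable}, so does $X$. Thus $X_{1:t}$ is independent of $(W,\xi)$ given $I_t$. The law of $X_t$ given $(W,\xi,X_{1:t-1})$ therefore depends only on $(I_t,X_{1:t-1})$. Drawing actions from these kernels is a strategy with the limiting law.

By \eqref{eq:stable} and the continuity assumptions, the expected net payoffs under $\ttau$ converge to that of the limit, and the laws of $(W,Y)$ converge weakly. Applied to a maximizing sequence, this shows that an optimal strategy exists.

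\medskip
\noindent\emph{Step 2: covered strategies are limits of relabelings.} Let $\tilde X$ be a covered strategy, and let $\rho_t$ be the metric on $\cX_t$. Define a relabeling $\ell_m$ as follows. At date $t\le m$, draw $R^m_t$ from $\pi_t$ conditioned on
\begin{equation}\label{eq:target}
\big\{r\in\cW:\ \rho_t\big(\alpha_t(R^m_{1:t-1},r,\xi_{1:t-1}),\tilde X_t\big)<1/m\big\}
\end{equation}
if this set has positive measure. Otherwise, and at dates $t>m$, draw $R^m_t$ from $\pi_t$. This is a relabeling, because $\tilde X_t$ is a function of $I_t$ and an independent seed, and $\xi_{1:t-1}$ is part of $Y_{1:t-1}$. The strategy of Theorem \ref{thm:imitate}(ii) takes the actions $X^m_t:=\alpha_t(R^m_{1:t},\xi_{1:t-1})$. Construct all of these on one probability space.

The law of $(R^m,\xi)$ is absolutely continuous with respect to that of $(W,\xi)$. Almost surely, therefore, the support property in the definition of overlap holds at $(R^m_{1:t-1},\xi_{1:t-1})$ for all $m$ and $t$. Fix such a realization and a date $n$. Since the $O_t$ are open, for all large $m\ge n$ and all $t\le n$, every point whose coordinates are within $1/m$ of those of $\tilde X_{1:t}$ lies in $O_t$.

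For such $m$, suppose $\rho_s(X^m_s,\tilde X_s)<1/m$ for all $s<t$. Then $(X^m_{1:t-1},\tilde X_t)\in O_t$, so the set \eqref{eq:target} has positive measure and $\rho_t(X^m_t,\tilde X_t)<1/m$. By induction this holds for all $t\le n$. Hence $X^m\to\tilde X$ almost surely in $\cX$. By continuity and bounded convergence, the expected net payoffs and the laws of $(W,Y)$ converge to those of $\tilde X$.

\medskip
\noindent\emph{Step 3: conclusion.} Let $\tilde X$ be covered and optimal. By Step 2 and Theorem \ref{thm:imitate}(ii),
\[
V(\tau)+\E^{\ell_m}[Z]\to V(\ttau).
\]
Together with Theorem \ref{thm:imitate}(iii), this proves (i). It also shows that $\E^{\ell_m}[Z]\to\Gamma(\ttau)$, which proves (ii).

For (iii), take a law in $\cP(\ttau)$ and a maximizing sequence of relabelings whose laws converge to it. By (i) and Theorem \ref{thm:imitate}(ii), the corresponding strategies have net payoffs tending to $V(\ttau)$. Step 1 yields an optimal strategy with the given law. Under full overlap every strategy is covered, so (ii) and (iii) give the last assertion. $\Box$

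\subsection{Proof of Corollary \ref{cor:ge}}

Apply Theorem \ref{thm:exact} to sector $i$, with its liability in the observed equilibrium as $\tau$ and with $\ttau=\tau^i_z$. The sector generates $P^i$ under $\tau^i_z$ if and only if $P^i\in\cP^i(\tau^i_z)$. Substituting this into the definition of equilibrium gives the stated set, which depends only on the observed equilibrium, the $C^i$ and $\mathcal{R}$. $\Box$

\end{document}
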